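\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SW}{\operatorname{SW}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Pm}{P_v^{\max}}
\newcommand{\kc}{\kappa_{\mathrm c}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimal Welfare Guarantees for Stable, Budget-Feasible Coalition Formation: A Sharp Threshold in Negative-Edge Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

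\begin{document}
\maketitle

\begin{abstract}
A coordinator who rewards participants through symmetric pair values can form stable coalitions by approximating maximum-agreement correlation clustering and then letting the participants make improving moves. Hasan bounded the resulting welfare in terms of retained budget slack and the total mass of negative pair values. Let $\kappa$ be the ratio of this mass to the maximum potential. With the best known agreement algorithm, that bound is vacuous for $\kappa\geq3.59$. We determine the best welfare ratio attainable in polynomial time for every $\kappa$ and every relative slack $\delta$. It is $(1-\delta)\Lambda(\kappa)$, where $\Lambda$ is the value of a Gaussian rounding problem. One randomized algorithm comes within any fixed $\varepsilon$ of this ratio, and under the Unique Games Conjecture no polynomial-time algorithm exceeds it by $\varepsilon$. The function $\Lambda$ is positive exactly below a critical value $\kc$, and we prove that $6.5<\kc<6.6$. A constant fraction of optimal welfare is therefore attainable when the negative mass is at most $6.5$ times the maximum potential, and no constant fraction is attainable when it may reach $6.6$ times. Stabilization also takes polynomial time: the output is exactly Nash stable under a budget-feasible allocation obtained by rounding the pair values slightly downward.
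\end{abstract}

\section{Introduction}

In clustered federated learning, participants are divided into groups that train separate models. Some pairs of participants help each other and others interfere. The coordinator needs a grouping that creates a large surplus, that it can pay for, and that no participant wants to leave.

Hasan \cite{Hasan} treats this problem as a hedonic game with symmetric pair values $v$ and a budget constraint on every coalition. His end-to-end theorem starts from an $\alpha$-approximation for weighted maximum agreement and applies strict better responses. The resulting Nash-stable partition $\widehat\Pi$ satisfies
\begin{equation}
 \SW(\widehat\Pi)\geq\alpha\bigl(\SW(\Pi^\star)-R_v(\Pi^\star)\bigr)-2(1-\alpha)C_v.
 \label{eq:old}
\end{equation}
Here $\Pi^\star$ maximizes social welfare, $R_v(\Pi^\star)$ is the surplus that the coordinator retains at $\Pi^\star$, and $C_v$ is the total mass of the negative pair values. The better-response phase may take exponentially many steps.

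The strength of \eqref{eq:old} depends on the \emph{conflict ratio} $\kappa_v=C_v/\Pm$, where $\Pm$ is the maximum of the potential of the game. The right-hand side is nonpositive once $\kappa_v\geq\alpha/(1-\alpha)$. For the best known ratio, $\alpha=0.7818$ \cite{GM}, this cutoff is below $3.59$. Since agreement ratios above $0.802$ are Unique-Games-hard \cite{GM}, better agreement algorithms cannot be expected to move it past $4.06$. We ask how much conflict an efficient algorithm can tolerate, and how much welfare it can then secure.

The paper makes four contributions.
\begin{enumerate}[leftmargin=*]
\item It defines a function $\Lambda$ and gives, for each fixed $\varepsilon>0$, a randomized polynomial-time algorithm with
\[
 \SW(\widehat\Pi)\geq[\Lambda(\kappa_v)-\varepsilon]_+\bigl(\SW(\Pi^\star)-R_v(\Pi^\star)\bigr)
\]
(Theorem~\ref{thm:welfare}). Up to $\varepsilon$, the output satisfies \eqref{eq:old} with $\alpha=0.7818$. It also satisfies bounds with much smaller negative-edge corrections (Corollary~\ref{cor:linear}).
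\item It proves that $\Lambda(\kappa)>0$ if and only if $\kappa<\kc$, where $6.5<\kc<6.6$ (Theorem~\ref{thm:threshold}).
\item It shows that the guarantee is optimal under the Unique Games Conjecture, jointly in the conflict ratio and the relative slack (Theorem~\ref{thm:hard}). This holds even if every coalition has nonnegative surplus and the output is allowed to be unstable. Thus $\kc$ is the exact threshold for constant-factor approximation.
\item It limits stabilization to $n^4/(2\varepsilon)$ moves by rounding the pair values down, which preserves budget feasibility (Proposition~\ref{prop:stabilize}). For a coordinator who may adjust transfers in this way, this gives the polynomial convergence bound asked for in \cite{Hasan}.
\end{enumerate}

\section{Related Work}

Symmetric additively separable hedonic games have a potential and hence Nash-stable partitions \cite{BJ}, but finding one is PLS-complete \cite{GS}. Maximizing the potential is also known as clique partitioning, or as coalition structure generation in graph games \cite{BKKZ}. Bullinger et al.\ \cite{BCMSZ} show that it is NP-hard to approximate within $n^{1-\varepsilon}$ even for values in $\{-1,0,1\}$, and they give an $O(\log n)$-approximation when the values have nonnegative sum. Our guarantees are independent of $n$ and allow a negative sum. The budget model and the decomposition of welfare into potential and slack are due to Hasan \cite{Hasan}.

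For maximum agreement, semidefinite rounding gave the ratios $0.7664$ \cite{CGW} and $0.7666$ \cite{Swamy}. The closest recent work is by Garc\'ia-Soriano and Miyauchi \cite{GM}. They obtain $0.7818$ from Hermite expansions of collision probabilities, and hardness above $0.802$ by applying Borell's inequality \cite{Borell} to each cluster. We use the same relaxation and both of these tools. An agreement guarantee ties the two coefficients in \eqref{eq:old} to one parameter $\alpha$. We let them vary independently. The roundings that tolerate the most conflict then turn out to be poor agreement algorithms: the one behind our bound $6.5$ forms a single coalition and leaves most participants alone.

Damping inner products and rounding Gaussian projections with a randomized function come from Zwick \cite{Zwick} and Feige and Langberg \cite{FL}. That the best semidefinite rounding matches Unique Games hardness is the general principle of Raghavendra \cite{Rag}. Our duality argument follows the minimax approach of O'Donnell and Wu for Max-Cut \cite{OW}, and our reduction is a signed version of that of Khot et al.\ \cite{KKMO}. These frameworks do not say whether the optimal ratio vanishes at a finite conflict ratio, or where. Rounding weights to speed up local search is a standard device; see Orlin, Punnen, and Schulz \cite{OPS}.

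\section{Economic and Hedonic Model}

\subsection{Pairwise allocations and stability}

We use the model of \cite{Hasan}. The participants are $\N=\{1,\ldots,n\}$. Each nonempty coalition $S$ has a transferable surplus $W(S)\in\R$, its learning benefit net of all costs. An allocation consists of rational pair values $v_{ij}=v_{ji}$ and gives $i\in S$ the utility $\sum_{j\in S\setminus\{i\}}v_{ij}$. The members of $S$ together receive
\[
 g_v(S)=2\sum_{i<j,\ i,j\in S}v_{ij}.
\]

\begin{definition}[Budget feasibility and Nash stability]
The allocation $v$ is \emph{weakly budget feasible} if $g_v(S)\leq W(S)$ for all nonempty $S$. A \emph{strict better response} in a partition $\Pi$ is a move of one participant, to another coalition of $\Pi$ or to a new singleton, that strictly raises its utility. A partition with no such move is \emph{Nash stable}.
\end{definition}

\subsection{Potential, slack, and the conflict ratio}

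The potential, welfare, and retained slack of a partition are
\[
 P_v(\Pi)=\frac12\sum_{S\in\Pi}g_v(S),\qquad
 \SW(\Pi)=\sum_{S\in\Pi}W(S),\qquad
 R_v(\Pi)=\SW(\Pi)-2P_v(\Pi).
\]
A move affects only the pairs that contain the mover, so it changes $P_v$ by exactly the mover's gain. Write $[x]_+=\max\{x,0\}$ and
\[
 \Pm=\max_\Pi P_v(\Pi),\qquad C_v=\sum_{i<j}[-v_{ij}]_+,\qquad v_{\max}=\max_{i<j}v_{ij}.
\]
Let $\Pi^\star$ be any welfare-optimal partition. If $v$ is weakly budget feasible, then
\begin{equation}
 \SW(\Pi)\geq2P_v(\Pi)\quad\text{for all }\Pi,
 \qquad
 2\Pm\geq\SW(\Pi^\star)-R_v(\Pi^\star).
 \label{eq:accounting}
\end{equation}
If no pair value is positive, the singleton partition is Nash stable and maximizes $P_v$. We therefore assume $v_{\max}>0$. Then $\Pm\geq v_{\max}>0$, and the \emph{conflict ratio} $\kappa_v=C_v/\Pm$ is defined.

\section{Gaussian Rounding and the Conflict Threshold}

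\subsection{Collision kernels}

Let $X,Y$ be jointly normal standard Gaussian vectors in $\R^d$ with $\E[XY^\top]=\rho I$. For a square-integrable $F:\R^d\to\R^k$, put
\[
 K_F(\rho)=\E\langle F(X),F(Y)\rangle,\qquad0\leq\rho\leq1.
\]
We use standard facts about Hermite expansions \cite{OD}. One has $K_F(\rho)=\sum_{m\geq0}\beta_m\rho^m$, where $\beta_m\geq0$ is the squared norm of the degree-$m$ part of $F$. For $h:\R\to\R$ this reads
\begin{equation}
 K_h(\rho)=\sum_{m\geq0}\frac{c_m^2}{m!}\rho^m,\qquad c_m=\E[h(Z)\He_m(Z)],
 \label{eq:hermite}
\end{equation}
where $Z$ is standard normal and $\He_m$ is the monic Hermite polynomial of degree $m$. By Cauchy--Schwarz,
\begin{equation}
 |K_F(\rho)-K_{F'}(\rho)|\leq\|F-F'\|_2\bigl(\|F\|_2+\|F'\|_2\bigr).
 \label{eq:continuity}
\end{equation}

Let $\Delta_k=\{z\in\R^k:z\geq0,\ \sum_\ell z_\ell\leq1\}$. A point of $\Delta_k$ lists the probabilities of joining each of $k$ coalitions. The remaining probability is that of staying alone.

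\begin{definition}[Kernels and admissible pairs]
Let $\K$ be the convex hull of the functions $K_F$, over all $d,k$ and all measurable $F:\R^d\to\Delta_k$. Its elements are called \emph{kernels}. A pair $(a,b)$ of nonnegative numbers is \emph{admissible} if some $K\in\K$ satisfies
\begin{equation}
 a\rho\leq K(\rho)\leq a\rho+b,\qquad0\leq\rho\leq1.
 \label{eq:admissible}
\end{equation}
For $\kappa\geq0$, define
\[
 \Lambda(\kappa)=\sup\{a-b\kappa:(a,b)\text{ admissible}\},\qquad
 \kc=\sup\{a/b:(a,b)\text{ admissible},\ b>0\}.
\]
\end{definition}

\begin{proposition}[Basic properties]\label{prop:basic}
Let $K\in\K$ and $0\leq s<1$. Then $K$ is continuous and convex, takes values in $[0,1]$, and is $(1-s)^{-1}$-Lipschitz on $[0,s]$. The function $\rho\mapsto K(s\rho)$ is also a kernel. The supremum defining $\Lambda$ may be restricted to $[0,1]^2$, and $\Lambda$ is nonincreasing and $1$-Lipschitz with values in $[0,1]$.
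\end{proposition}
\begin{proof}
The power series of $K$ has nonnegative coefficients with sum at most one, and $ms^{m-1}\leq(1-s)^{-1}$. This gives the first claims. Replacing $F$ by $x\mapsto\E F(\sqrt s\,x+\sqrt{1-s}\,X)$ multiplies $\beta_m$ by $s^m$ and keeps the values in $\Delta_k$. Since $K\leq1$, an admissible pair has $a\leq1$ and stays admissible when $b$ is replaced by $\min\{b,1\}$. Finally, $(0,0)$ is admissible.
\end{proof}

By convexity, the upper inequality in \eqref{eq:admissible} holds as soon as $K(0)\leq b$ and $K(1)\leq a+b$.

\begin{proposition}[Explicit admissible pairs]\label{prop:pairs}
The pairs $(0.7818,0.2182)$, $(0.52,1/8)$, and $(0.29,1/16)$ are admissible.
\end{proposition}
\begin{proof}
Garc\'ia-Soriano and Miyauchi \cite[Section~4.3]{GM} prove $K(\rho)\geq0.7818\rho$ and $1-K(\rho)\geq0.7818(1-\rho)$ on $[0,1]$ for a mixture of the two kernels in which $F$ indicates the largest of four or of five coordinates. This is the first pair.

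If $F$ indicates the orthant of $x\in\R^d$, its kernel is $f_d(\rho)=(\frac12+\frac1\pi\arcsin\rho)^d$. To four decimals, $f_3(0.58)=0.3385$ and $f_3'(0.58)=0.5694$, so convexity gives $f_3(x)\geq0.008+0.569x$ on $[0,1]$. Hence $K(\rho)=f_3(0.9\rho)$ satisfies $K(\rho)\geq0.52\rho$, and it has $K(0)=1/8$ and $K(1)<0.63$. Likewise $f_4(0.44)=0.1731$ and $f_4'(0.44)=0.3805$ give $f_4(x)\geq0.005+0.38x$. Hence $K(\rho)=f_4(0.75\rho)$ satisfies $K(\rho)\geq0.29\rho$, and it has $K(0)=1/16$ and $K(1)<0.352$.
\end{proof}

\subsection{Rounding to a single coalition}

Both bounds on $\kc$ use the functions
\[
 h_{t,\lambda}(x)=[x-t]_++\lambda[x-t]_+^2,\qquad\lambda\geq0.
\]
Let $\phi$ be the standard normal density, let $I_0=\Pr(Z>t)$, and let $I_m=\E\bigl([Z-t]_+^m\bigr)$ for $m\geq1$. Integration by parts gives $I_1=\phi(t)-tI_0$ and $I_{m+1}=mI_{m-1}-tI_m$. It also gives the coefficients of $h_{t,\lambda}$ in \eqref{eq:hermite}:
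\begin{equation}
\begin{gathered}
 c_0=I_1+\lambda I_2,\qquad c_1=I_0+2\lambda I_1,\qquad c_2=\phi(t)+2\lambda I_0,\\
 c_m=\bigl(\He_{m-2}(t)+2\lambda\He_{m-3}(t)\bigr)\phi(t)\quad(m\geq3).
\end{gathered}
\label{eq:coefficients}
\end{equation}
Moreover, $\|h_{t,\lambda}\|_2^2=I_2+2\lambda I_3+\lambda^2I_4$. All remaining numerical claims follow from Table~\ref{tab:moments} by arithmetic.

\begin{table}[ht]
\centering\small
\caption{Truncated Gaussian moments, each accurate to within $10^{-7}$.}
\label{tab:moments}
\begin{tabular}{@{}ccccccc@{}}
\toprule
$t$&$\phi(t)$&$I_0$&$I_1$&$I_2$&$I_3$&$I_4$\\
\midrule
$3/5$&0.33322460&0.27425312&0.16867273&0.17304948&0.23351578&0.37903897\\
$2/3$&0.31944801&0.25249254&0.15111965&0.15174611&0.20107522&0.32118817\\
$3/4$&0.30113743&0.22662735&0.13116692&0.12825216&--&--\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}[Lower bound on the threshold]\label{prop:lower}
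The pair $(6.5005\,b,\,b)$ is admissible for some $b>0$.
\end{proposition}
\begin{proof}
Take $h=h_{t,\lambda}$ with $t=3/5$ and $\lambda=17/40$. To six decimals,
\[
 c_0=0.242219,\qquad c_1=0.417625,\qquad c_2=0.566340,\qquad\|h\|_2^2=0.440002.
\]
By \eqref{eq:coefficients}, $(c_3,c_4,c_5,c_7)=(1.45,\,-0.13,\,-2.128,\,7.74192)\,\phi(t)$. We have $K_h(0)=c_0^2$ and $K_h(1)=\|h\|_2^2<7.5c_0^2$, so convexity gives
\[
 K_h(\rho)\leq(1+6.5\rho)c_0^2.
\]
Dropping terms in \eqref{eq:hermite} and rounding the others down gives $K_h(\rho)\geq c_0^2G(\rho)$, where
\[
 G(\rho)=1+2.9727\rho+2.7334\rho^2+0.6631\rho^3+0.0013\rho^4+0.0714\rho^5+0.0225\rho^7.
\]
At $\rho_0=0.535$ we have $G'(\rho_0)>6.5005$ and $G(\rho_0)-\rho_0G'(\rho_0)>10^{-5}$. Since $G$ is convex on $[0,1]$,
\[
 K_h(\rho)\geq(10^{-5}+6.5005\rho)c_0^2.
\]
Now truncate: let $h^H=\min\{h,H\}$. Then $K_{h^H}\leq K_h$, and \eqref{eq:continuity} shows that $K_{h^H}\to K_h$ uniformly as $H\to\infty$. For large $H$, therefore,
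\[
 6.5005\rho\,c_0^2\leq K_{h^H}(\rho)\leq(1+6.5005\rho)c_0^2.
\]
The function $F=h^H/H$ takes values in $\Delta_1$, and the claim holds with $b=c_0^2/H^2$.
\end{proof}

\subsection{A limit on all roundings}

If $a/b$ is large, \eqref{eq:admissible} forces $K$ to be nearly linear and nearly zero at the origin. The nonnegativity of $F$ rules this out. To quantify the obstruction we use Borell's inequality \cite{Borell}; see also \cite[Theorem~1.1]{IM}. It states that for $\rho\in[0,1]$ and measurable $A,B\subseteq\R^d$, the probability $\Pr(X\in A,Y\in B)$ does not decrease when $A$ and $B$ are replaced by half-spaces of the form $\{x_1>t\}$ with the same Gaussian measures.

\begin{proposition}[Three-point inequality]\label{prop:three}
Every $K\in\K$ satisfies
\begin{equation}
 \frac{K(0.52)}{0.52}\leq2.378\,K(0)+0.5554\,K(1).
 \label{eq:three}
\end{equation}
\end{proposition}
\begin{proof}
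\emph{Reduction to one dimension.} The inequality is linear in $K$, so it suffices to treat $K_h$ for one function $h:\R^d\to[0,1]$. Write $h=\int_0^1\mathbf1[h>y]\,dy$ and apply Borell's inequality to each pair of level sets. This replaces $h$ by a nondecreasing function of one variable with the same distribution. The values $K_h(0)$ and $K_h(1)$ are unchanged, and $K_h(0.52)$ does not decrease. So let $h:\R\to[0,1]$ be nondecreasing, with coefficients $c_m$ as in \eqref{eq:hermite}, and put $\sigma=\|h\|_2$.

Set $\rho=0.52$. Bounding $\rho^m$ by $\rho^3$ for $m\geq3$ in \eqref{eq:hermite} gives
\begin{equation}
 \frac{K_h(\rho)}{\rho}\leq\Bigl(\frac1\rho-\rho^2\Bigr)c_0^2+\rho^2\sigma^2+J(c_1,c_2),
 \label{eq:truncate}
\end{equation}
where $J(x,y)=(1-\rho^2)x^2+\frac12(\rho-\rho^2)y^2=0.7296x^2+0.1248y^2$.

\emph{Five linear constraints.} We claim that
\begin{equation}
\begin{aligned}
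 -c_2&\leq\tfrac12c_0,\\
 c_1&\leq\tfrac34c_0+0.3582\sigma,\\
 8c_1+3c_2&\leq\tfrac{11}3c_0+6.263\sigma,\\
 4c_1+5c_2&\leq-\tfrac45c_0+7.081\sigma,\\
 -c_1&\leq0.
\end{aligned}
\label{eq:five}
\end{equation}
The first and last constraints are linear in $h$, so it is enough to check them for constants and for indicators $\mathbf1[x>t]$. Constants have $c_1=c_2=0$. An indicator has $c_1=\phi(t)$ and $c_2=t\phi(t)$, and if $t<0$ then $|t|\phi(t)\leq\phi(1)<1/4\leq c_0/2$.

For the other three, let
\[
 p(x)=(x-t)+\lambda(x-t)^2=\lambda\He_2(x)+(1-2\lambda t)x+\mu,\qquad\mu=\lambda(1+t^2)-t,
\]
and suppose that $\mu\leq\E h_{t,\lambda}(Z)$. We show that $\E[h(Z)p(Z);Z<t]\leq0$. This is immediate if $\lambda=0$. Otherwise put $t'=t-1/\lambda$. Then $p\geq0$ on $(-\infty,t']$ and $p\leq0$ on $[t',t]$, so monotonicity of $h$ gives
\[
 \E[h(Z)p(Z);Z<t]\leq h(t')\,\E[p(Z);Z<t]=h(t')\bigl(\mu-\E h_{t,\lambda}(Z)\bigr)\leq0.
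\]
As $p=h_{t,\lambda}$ on $[t,\infty)$, Cauchy--Schwarz yields
\[
 \lambda c_2+(1-2\lambda t)c_1+\mu c_0=\E[h(Z)p(Z)]\leq\|h_{t,\lambda}\|_2\,\sigma.
\]
Apply this with $(t,\lambda)=(\frac34,0)$, $(\frac23,\frac14)$, and $(\frac35,\frac12)$. The values of $\mu$ are $-\frac34$, $-\frac{11}{36}$, and $\frac2{25}$. The hypothesis on $\mu$ holds in all three cases, since $\E h_{3/5,1/2}(Z)>0.25$. The squared norms are less than $0.12826$, $0.27236$, and $0.50133$. Multiplying the three inequalities by $1$, $12$, and $10$ proves \eqref{eq:five}.

\emph{Maximizing $J$.} Fix $c_0$ and $\sigma$, and regard \eqref{eq:five} as five half-planes for $(c_1,c_2)$. Their normals $(0,-1)$, $(1,0)$, $(8,3)$, $(4,5)$, $(-1,0)$ are in cyclic order, and every vector is a nonnegative combination of two consecutive normals. Hence every linear functional at $(c_1,c_2)$ is at most its value at the intersection of some two consecutive boundary lines. So $(c_1,c_2)$ lies in the convex hull of these five intersection points. At each of them $J\leq e_0c_0^2+e_1c_0\sigma+e_2\sigma^2$, with coefficients as follows. Coordinates are shown to at most five decimals, and the $e_i$ are rounded up.
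\begin{center}\small
\begin{tabular}{@{}cllccc@{}}
\toprule
Lines&First coordinate&Second coordinate&$e_0$&$e_1$&$e_2$\\
\midrule
1, 2&$0.75c_0+0.3582\sigma$&$-0.5c_0$&0.4416&0.3921&0.0937\\
2, 3&$0.75c_0+0.3582\sigma$&$-0.77778c_0+1.13247\sigma$&0.4859&0.1722&0.2537\\
3, 4&$0.74048c_0+0.35971\sigma$&$-0.75238c_0+1.12843\sigma$&0.4707&0.1768&0.2534\\
4, 5&$0$&$-0.16c_0+1.4162\sigma$&0.0032&0&0.2504\\
5, 1&$0$&$-0.5c_0$&0.0312&0&0\\
\bottomrule
\end{tabular}
\end{center}
Every row has $e_0<0.725$ and $e_1^2\leq4(0.725-e_0)(0.285-e_2)$. So $J\leq0.725c_0^2+0.285\sigma^2$ at all five points, and by convexity also at $(c_1,c_2)$. Substituting into \eqref{eq:truncate} gives \eqref{eq:three}, because $K_h(0)=c_0^2$ and $K_h(1)=\sigma^2$.
\end{proof}

\begin{theorem}[Conflict threshold]\label{thm:threshold}
For $\kappa\geq0$, we have $\Lambda(\kappa)>0$ if and only if $\kappa<\kc$. Moreover,
\[
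 6.5<\kc<6.6.
\]
\end{theorem}
\begin{proof}
If $(a,b)$ is admissible, \eqref{eq:admissible} and \eqref{eq:three} give $a\leq2.378b+0.5554(a+b)$, and so $a\leq6.598b$. This proves the upper bound and shows that $b=0$ forces $a=0$. The equivalence now follows from the definitions. The lower bound is Proposition~\ref{prop:lower}.
\end{proof}

\section{Approximation and Stabilization}

\subsection{Potential maximization}

\begin{proposition}[Semidefinite rounding]\label{prop:sdp}
For every fixed $\varepsilon\in(0,1)$, there is a randomized polynomial-time algorithm that, given $v$, returns a partition $\Pi^0$ with
$P_v(\Pi^0)\geq(\Lambda(\kappa_v)-\varepsilon/2)\Pm$
with probability at least $1-2^{-n}$.
\end{proposition}
\begin{proof}
Consider the relaxation
\[
 \max\ \sum_{i<j}v_{ij}\langle x_i,x_j\rangle
 \quad\text{subject to}\quad\|x_i\|=1,\quad\langle x_i,x_j\rangle\geq0.
\]
Assigning orthonormal vectors to the coalitions of a partition shows that its value is at least $\Pm$.

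Let $K$ witness an admissible pair $(a,b)$. To round a feasible solution, draw $F:\R^d\to\Delta_k$ from the finite mixture defining $K$, and draw a matrix $\Gamma$ with $d$ rows and independent standard normal entries. Given these, each participant $i$ independently joins coalition $\ell$ with probability $F_\ell(\Gamma x_i)$ and otherwise stays alone. Two participants $i\neq j$ are then together with probability $K(\langle x_i,x_j\rangle)$. Use the lower bound in \eqref{eq:admissible} for positive pairs and the upper bound for negative pairs. The random partition $\Pi$ satisfies
\begin{equation}
 \E P_v(\Pi)\geq a\sum_{i<j}v_{ij}\langle x_i,x_j\rangle-bC_v.
 \label{eq:rounding}
\end{equation}

The algorithm does not know $\kappa_v$, so it tries several pairs. Put $\eta=\varepsilon/156$. Fix a finite set of admissible pairs that is $\eta$-dense, in the maximum norm, among the admissible pairs in $[0,1]^2$. Approximate each function $F$ involved, in $L^2$, by a Lipschitz piecewise-linear map into $\Delta_k$ with rational data, and approximate the mixture weights by rationals. By \eqref{eq:continuity} we may assume that each kernel changes by at most $\eta$. All these objects depend only on $\varepsilon$. In polynomial time we find a feasible solution of value at least $\Pm-\eta v_{\max}\geq(1-\eta)\Pm$. We carry out the rounding with enough precision to change each collision probability by at most a further $\eta$.

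The singleton partition is always included as a candidate. It suffices when $\kappa_v>7$, by Theorem~\ref{thm:threshold}. If $\kappa_v\leq7$, then
\[
 \sum_{i<j}|v_{ij}|=P_v(\{\N\})+2C_v\leq15\Pm,
\]
and one of the chosen pairs has $a-b\kappa_v\geq\Lambda(\kappa_v)-8\eta$. For that pair, \eqref{eq:rounding} gives
\[
 \E P_v(\Pi)\geq\bigl(\Lambda(\kappa_v)-8\eta-\eta-30\eta\bigr)\Pm=\bigl(\Lambda(\kappa_v)-\varepsilon/4\bigr)\Pm.
\]
Markov's inequality for the nonnegative variable $\Pm-P_v(\Pi)$ shows that one trial meets the required bound with probability at least $\varepsilon/6$. Run $\lceil6n/\varepsilon\rceil$ trials for each pair and return the candidate of largest potential.
\end{proof}

\subsection{Stable post-processing and welfare}

\begin{proposition}[Polynomial stabilization]\label{prop:stabilize}
Let $\varepsilon\in(0,1)$ be rational, put $\gamma=\varepsilon v_{\max}/n^2$, and let $\widehat v_{ij}=\gamma\lfloor v_{ij}/\gamma\rfloor$. If $v$ is weakly budget feasible, so is $\widehat v$. Given a partition $\Pi^0$, start from $\Pi^0$ if $P_{\widehat v}(\Pi^0)\geq0$ and from the singleton partition otherwise. Then strict better responses under $\widehat v$ stop within $n^4/(2\varepsilon)$ moves, at a partition $\widehat\Pi$ that is Nash stable under $\widehat v$ and satisfies
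\[
 P_v(\widehat\Pi)\geq\bigl[P_v(\Pi^0)-\tfrac\varepsilon2\Pm\bigr]_+.
\]
\end{proposition}
\begin{proof}
Budget feasibility follows from $\widehat v\leq v$. Each move raises $P_{\widehat v}$ by a positive multiple of $\gamma$. This potential is initially nonnegative and never exceeds $n^2v_{\max}/2$, which bounds the number of moves. Finally, $P_v(\widehat\Pi)\geq P_{\widehat v}(\widehat\Pi)\geq[P_{\widehat v}(\Pi^0)]_+$, and $P_v(\Pi^0)-P_{\widehat v}(\Pi^0)\leq n^2\gamma/2\leq\varepsilon\Pm/2$.
\end{proof}

\begin{theorem}[Welfare guarantee]\label{thm:welfare}
For every fixed rational $\varepsilon\in(0,1)$, there is a randomized polynomial-time algorithm with the following properties. It reads a weakly budget-feasible allocation $v$ and makes no query to $W$. It returns a weakly budget-feasible allocation $\widehat v$ with $0\leq v_{ij}-\widehat v_{ij}\leq\varepsilon v_{\max}/n^2$, and a partition $\widehat\Pi$ that is Nash stable under $\widehat v$. With probability at least $1-2^{-n}$,
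\begin{equation}
 \SW(\widehat\Pi)\geq2[\Lambda(\kappa_v)-\varepsilon]_+\Pm
 \geq[\Lambda(\kappa_v)-\varepsilon]_+\bigl(\SW(\Pi^\star)-R_v(\Pi^\star)\bigr).
 \label{eq:main}
\end{equation}
On the same event, continuing from $\widehat\Pi$ with strict better responses under $v$ leads in finitely many moves to a partition that is Nash stable under $v$ and also satisfies \eqref{eq:main}.
\end{theorem}
\begin{proof}
Propositions~\ref{prop:sdp} and~\ref{prop:stabilize} give $P_v(\widehat\Pi)\geq[\Lambda(\kappa_v)-\varepsilon]_+\Pm$. Further strict better responses under $v$ increase $P_v$, so they terminate and preserve this inequality. Now apply \eqref{eq:accounting}.
\end{proof}

\begin{corollary}[Smaller negative-edge corrections]\label{cor:linear}
When \eqref{eq:main} holds, every admissible pair $(a,b)$ with $a\geq\varepsilon$ gives
\[
 \SW(\widehat\Pi)\geq(a-\varepsilon)\bigl(\SW(\Pi^\star)-R_v(\Pi^\star)\bigr)-2bC_v.
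\]
This applies in particular to $(0.7818,0.2182)$, $(0.52,1/8)$, and $(0.29,1/16)$.
\end{corollary}
\begin{proof}
By definition, $(\Lambda(\kappa_v)-\varepsilon)\Pm\geq(a-\varepsilon)\Pm-bC_v$. Use \eqref{eq:accounting} and Proposition~\ref{prop:pairs}.
\end{proof}

For $\kappa>0$ and $0\leq\delta<1$, let $\mathcal I(\kappa,\delta)$ be the class of weakly budget-feasible instances $(v,W)$ with $\kappa_v\leq\kappa$ in which some welfare-optimal partition satisfies $R_v(\Pi^\star)\leq\delta\SW(\Pi^\star)$.

\begin{corollary}[Multiplicative guarantee]\label{cor:ratio}
On $\mathcal I(\kappa,\delta)$, inequality \eqref{eq:main} implies
$\SW(\widehat\Pi)\geq((1-\delta)\Lambda(\kappa)-\varepsilon)\SW(\Pi^\star)$.
There is also an absolute constant $c>0$ such that, for a suitable fixed $\varepsilon$, it implies $\SW(\widehat\Pi)\geq c(1-\delta)\SW(\Pi^\star)$ on $\mathcal I(6.5,\delta)$.
\end{corollary}
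\begin{proof}
Since $\Lambda$ is nonincreasing, \eqref{eq:main} gives the ratio $(1-\delta)[\Lambda(\kappa)-\varepsilon]_+$. By Theorem~\ref{thm:threshold}, we may take $\varepsilon\leq c=\Lambda(6.5)/2$.
\end{proof}

\section{Tightness of the Welfare Guarantee}

A unique game consists of a bipartite graph with sides $U$ and $V$, a probability distribution on its edges, and a permutation $\pi_e$ of $[L]=\{1,\ldots,L\}$ for each edge. A labeling $\ell$ satisfies $e=(u,w)$ if $\ell(u)=\pi_e(\ell(w))$. The value of the game is the largest probability, over labelings, that a random edge is satisfied.

\begin{assumption}[Unique Games Conjecture \cite{Khot}]\label{ass:ugc}
For every $\xi\in(0,1/2)$ there is an $L$ for which it is NP-hard to distinguish unique games of value at least $1-\xi$ from those of value at most $\xi$.
\end{assumption}

A recent preprint \cite{UGT} announces a proof of this statement. We keep it as an explicit hypothesis. We may take $L$ as large as we wish, since replacing $[L]$ by $[L]\times[m]$, with the permutations acting on the first factor, preserves the value.

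\subsection{A signed test and low-influence functions}

For a signed measure $\omega$, write $\|\omega\|$ for its total variation and $\|\omega^-\|$ for the mass of its negative part.

\begin{proposition}[Dual weights]\label{prop:dual}
For all $\kappa,\varepsilon>0$, there is a signed measure $\omega$, with rational weights on finitely many rational points of $[0,1)$, such that
\[
 \int\rho\,d\omega>1,\qquad\|\omega^-\|<\kappa,\qquad\sup_{K\in\K}\int K\,d\omega<\Lambda(\kappa)+\varepsilon.
\]
\end{proposition}
\begin{proof}
By continuity of $\Lambda$, choose $\kappa'\in(0,\kappa)$ and $t$ with $\Lambda(\kappa')<t<\Lambda(\kappa)+\varepsilon$. Note that $t>0$. In $C[0,1]$, let $\mathcal U$ be the set of functions $G$ such that
\[
 0\leq G(\rho)-(t+\kappa'b)\rho\leq b\quad\text{on }[0,1]
\]
for some $b\geq0$. This set is convex and has nonempty interior. It is disjoint from $\K$, since otherwise $\Lambda(\kappa')\geq t$. By the Hahn--Banach and Riesz theorems, some nonzero signed measure $\omega_0$ satisfies $\sup_{\K}\int K\,d\omega_0\leq\inf_{\mathcal U}\int G\,d\omega_0$. Put $m=\int\rho\,d\omega_0$. Minimizing over $G$ for each fixed $b$, and using $0\in\K$, gives
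\[
 0\leq\sup_{K\in\K}\int K\,d\omega_0\leq(t+\kappa'b)m-b\|\omega_0^-\|\qquad(b\geq0).
\]
Taking $b=0$ shows that $m\geq0$ and that the supremum is at most $tm$. Letting $b\to\infty$ shows that $\|\omega_0^-\|\leq\kappa'm$. If $m=0$, then $\omega_0$ is a nonzero positive measure, and the constant kernel $1$ violates the display. So we may normalize $m=1$.

Choose $\theta>1$ with $\theta\kappa'<\kappa$ and $\theta t<\Lambda(\kappa)+\varepsilon$, and then $s<1$ with $\theta s>1$. The image of $\theta\omega_0$ under $\rho\mapsto s\rho$ satisfies all three strict inequalities, because $K(s\,\cdot)\in\K$ for every $K\in\K$. Kernels are uniformly bounded and uniformly Lipschitz on $[0,s]$. The inequalities therefore survive when we move the mass to a fine rational grid in $[0,s]$ and approximate the weights by rationals.
\end{proof}

Give $[q]^L$ the uniform measure. A function $f:[q]^L\to\R^q$ has an orthogonal Efron--Stein decomposition $f=\sum_{A\subseteq[L]}f_A$ \cite{OD}. Put
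\[
 S_f(\rho)=\sum_A\rho^{|A|}\|f_A\|_2^2,\qquad
 \Inf_j^{\leq D}(f)=\sum_{A\ni j,\ |A|\leq D}\|f_A\|_2^2.
\]
Then $S_f(\rho)=\E\langle f(x),f(y)\rangle$, where $x$ is uniform and $y$ is a \emph{$\rho$-copy} of $x$: independently in each coordinate, $y$ copies $x$ with probability $\rho$ and is otherwise uniform. Each $\Inf_j^{\leq D}$ is convex in $f$, and $\sum_j\Inf_j^{\leq D}(f)\leq D\|f\|_2^2$.

We use the invariance principle of \cite{MOO} in the vector-valued Lipschitz form of Isaksson and Mossel \cite[Section~3]{IM}. Fix an orthonormal basis $1,\chi_1,\ldots,\chi_{q-1}$ for functions on $[q]$. Write $Q:[q]^L\to\R^q$ in the product basis, and let $\widetilde Q$ be the polynomial obtained by replacing the $\chi_m(x_j)$ with independent standard Gaussians. For fixed $q$, $D$, and Lipschitz $\Psi:\R^q\to\R$, the principle states that $|\E\Psi(Q)-\E\Psi(\widetilde Q)|\to0$ as $\tau\to0$, uniformly over $L$ and over all $Q$ of degree at most $D$ with $\|Q\|_2\leq1$ and $\max_j\Inf_j^{\leq D}(Q)\leq\tau$.

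\begin{proposition}[Low influence gives a kernel]\label{prop:invariance}
For all $q\geq2$ and $s,\eta\in(0,1)$, there are $D$ and $\tau>0$, independent of $L$, with the following property. If $f:[q]^L\to\Delta_q$ has $\max_j\Inf_j^{\leq D}(f)\leq\tau$, then some $K\in\K$ satisfies $|S_f-K|\leq\eta$ on $[0,s]$.
\end{proposition}
\begin{proof}
Put $\zeta=\eta/5$. Choose $\theta\in(0,1)$ with $(1-\theta^{2m})s^m\leq\zeta$ for all $m$, and then $D$ with $\theta^D,s^D\leq\zeta$. Let $Q=\sum_{|A|\leq D}\theta^{|A|}f_A$. Since $\|f\|_2\leq1$, we have $|S_f-S_Q|\leq\zeta$ on $[0,s]$. The function $\sum_A\theta^{|A|}f_A$ averages $f$ over $\theta$-copies, so it takes values in $\Delta_q$. It is within $\zeta$ of $Q$ in $L^2$, and hence $\E\dist(Q,\Delta_q)^2\leq\zeta^2$.

Let $M=9^D/\zeta^2$ and $\Psi(z)=\min\{\dist(z,\Delta_q)^2,M\}$, a Lipschitz function. For small enough $\tau$, invariance gives $\E\Psi(\widetilde Q)\leq2\zeta^2$. Since $0\in\Delta_q$, we have $\dist(z,\Delta_q)^2\leq\Psi(z)+|z|^4/M$. Gaussian hypercontractivity \cite{OD} gives $\|\widetilde Q_\ell\|_4^2\leq3^D\|\widetilde Q_\ell\|_2^2$ for each coordinate, so $\E|\widetilde Q|^4\leq9^D$ by the triangle inequality. Therefore $\E\dist(\widetilde Q,\Delta_q)^2\leq3\zeta^2$.

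Let $F$ be the nearest-point projection of $\widetilde Q$ onto $\Delta_q$. By \eqref{eq:continuity}, $|K_F-K_{\widetilde Q}|\leq4\zeta$. Since $K_{\widetilde Q}=S_Q$, the kernel $K_F$ has the required property.
\end{proof}

\subsection{Hardness of potential and welfare maximization}

\begin{proposition}[Potential gap]\label{prop:gap}
Under Assumption~\ref{ass:ugc}, for all $\kappa,\varepsilon>0$ with $\Lambda(\kappa)+\varepsilon<1$, it is NP-hard to distinguish $\Pm\geq1$ from $\Pm\leq\Lambda(\kappa)+\varepsilon$, given pair values $v$ with $C_v\leq\kappa$.
\end{proposition}
\begin{proof}
Take $\omega$ from Proposition~\ref{prop:dual}, supported in $[0,s]$ with $s\in(0,1)$. Choose $\eta\in(0,1)$ so small that
\begin{equation}
 \int\rho\,d\omega-3\eta\|\omega\|\geq1,\qquad
 \sup_{K\in\K}\int K\,d\omega+4\eta\|\omega\|\leq\Lambda(\kappa)+\varepsilon.
 \label{eq:eta}
\end{equation}
Let $q=\lceil1/\eta\rceil$, and take $D,\tau$ from Proposition~\ref{prop:invariance}. Choose $\xi$ with $2\xi\leq\eta$ and $4D\xi/\tau^2\leq\eta$. We reduce from unique games with this $\xi$ and with $L$ so large that $((1+s)/2)^L\leq\eta$.

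\emph{Construction.} The participants are the elements of $V\times[q]^L$. For $\rho$ in the support of $\omega$, consider the following experiment. Draw $u\in U$ from the marginal of the edge distribution. Given $u$, draw two edges $e=(u,w)$ and $e'=(u,w')$ independently. Draw a uniform $x\in[q]^L$ and a $\rho$-copy $y$. Output the participants $(w,x\circ\pi_e)$ and $(w',y\circ\pi_{e'})$, where $(x\circ\pi)_j=x_{\pi(j)}$. For distinct participants $i,j$, define
\[
 v_{ij}=\sum_\rho\omega(\rho)\,{\Pr}_\rho\bigl(\text{the unordered output is }\{i,j\}\bigr).
\]
These values are computable in polynomial time. They satisfy $C_v\leq\|\omega^-\|<\kappa$ and $\sum_{i<j}|v_{ij}|\leq\|\omega\|$.

Let $p_\Pi(\rho)$ be the probability that both outputs lie in one coalition of $\Pi$. Given $e,e',x$, the outputs coincide for at most one value of $y$, and that value has probability at most $((1+s)/2)^L\leq\eta$. Thus
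\begin{equation}
 \Bigl|P_v(\Pi)-\int p_\Pi\,d\omega\Bigr|\leq\eta\|\omega\|.
 \label{eq:loops}
\end{equation}

\emph{Completeness.} Suppose a labeling $\ell$ has value at least $1-\xi$. Place $(w,z)$ in coalition number $z_{\ell(w)}$. With probability at least $1-2\xi$, both $e$ and $e'$ are satisfied. The outputs then lie in coalitions $x_{\ell(u)}$ and $y_{\ell(u)}$, which agree with probability $\rho+(1-\rho)/q$. Hence $|p_\Pi(\rho)-\rho|\leq2\eta$. By \eqref{eq:eta} and \eqref{eq:loops}, $P_v(\Pi)\geq1$.

\emph{Soundness.} Suppose the game has value at most $\xi$. Color the coalitions of a potential maximizer independently and uniformly with $q$ colors, and merge coalitions of equal color. The expected loss is at most $\|\omega\|/q$. So some partition $\Pi$ with at most $q$ coalitions has $P_v(\Pi)\geq\Pm-\eta\|\omega\|$. Let $f_w(z)\in\Delta_q$ be the standard basis vector that indicates the coalition of $(w,z)$. Put $f^u(x)=\E[f_w(x\circ\pi_e)\mid u]$, where the expectation is over $e=(u,w)$. Then $p_\Pi(\rho)=\E_uS_{f^u}(\rho)$.

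Call $u$ \emph{exceptional} if $\Inf_j^{\leq D}(f^u)>\tau$ for some $j$, and label it with such a $j$. Label each $w$ with a uniformly random element of $\{j':\Inf_{j'}^{\leq D}(f_w)\geq\tau/2\}$, a set of size at most $2D/\tau$. Choose any labels left undefined arbitrarily. For an exceptional $u$ with label $j$, convexity gives
\[
 \E\bigl[\Inf^{\leq D}_{\pi_e^{-1}(j)}(f_w)\bigm|u\bigr]>\tau.
\]
Influences are at most one, so $\pi_e^{-1}(j)$ belongs to the set of $w$ with conditional probability at least $\tau/2$. The labeling thus has expected value at least $\Pr(u\text{ exceptional})\,\tau^2/(4D)$. It follows that $\Pr(u\text{ exceptional})\leq\eta$.

For exceptional $u$ we have $\int S_{f^u}\,d\omega\leq\|\omega\|$. For all other $u$, Proposition~\ref{prop:invariance} gives $\int S_{f^u}\,d\omega\leq\sup_\K\int K\,d\omega+\eta\|\omega\|$, and this bound is nonnegative. Averaging over $u$ and using \eqref{eq:loops} and \eqref{eq:eta},
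\[
 \Pm\leq\sup_{K\in\K}\int K\,d\omega+4\eta\|\omega\|\leq\Lambda(\kappa)+\varepsilon.\qedhere
\]
\end{proof}

\begin{theorem}[Optimality in conflict ratio and slack]\label{thm:hard}
Suppose that Assumption~\ref{ass:ugc} holds and that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $\kappa,\varepsilon>0$ and $\delta\in[0,1)$. No randomized polynomial-time algorithm, given $v$ and a value oracle for $W$, returns with probability at least $2/3$ a partition $\Pi$ satisfying
\[
 \SW(\Pi)\geq\bigl((1-\delta)\Lambda(\kappa)+\varepsilon\bigr)\SW(\Pi^\star)
\]
on every instance of $\mathcal I(\kappa,\delta)$. This remains true when $W(S)\geq0$ for all $S$.
\end{theorem}
\begin{proof}
Suppose such an algorithm exists. By decreasing $\delta$ and $\varepsilon$ slightly, we may assume that $\delta$ is rational. The function $\Lambda$ is convex, with $\Lambda(0)\leq1$ and $\Lambda(7)=0$, so $\Lambda(\kappa)<1$. Decreasing $\varepsilon$ again, we may assume that $\Lambda(\kappa)+\varepsilon$ is rational and less than one. We solve the problem of Proposition~\ref{prop:gap} with parameter $\varepsilon/2$.

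Given $v$, add a set $T$ of new participants, all of whose pair values are zero, with $|T|$ equal to the encoding length of $v$. Let $W_0(S)=[g_v(S)]_+$. Run the algorithm on $(v,W_0)$, stopping it at its time bound. Accept if it returns a partition $\Pi$ with
\[
 \sum_{S\in\Pi}W_0(S)\geq2(\Lambda(\kappa)+\varepsilon).
\]
Splitting every coalition with $g_v(S)<0$ into singletons shows that this sum is at most $2\Pm$. So we never accept when $\Pm\leq\Lambda(\kappa)+\varepsilon/2$.

Now let $\Pm\geq1$. Draw a uniformly random nonempty $T_0\subseteq T$. Let $W_1$ agree with $W_0$ except that $W_1(T_0)=B$, where $B=2\delta/(1-\delta)$. Then $W_1\geq0$, and $v$ is weakly budget feasible for $W_1$. No partition has $W_1$-welfare above $2\Pm+B$. Take a potential maximizer on the original participants, and note that each of its coalitions has $g_v(S)\geq0$. Adding $T_0$ and singletons gives a partition $\Pi^\star$ with
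\[
 \SW(\Pi^\star)=2\Pm+B\geq\frac2{1-\delta},\qquad R_v(\Pi^\star)=B\leq\delta\SW(\Pi^\star).
\]
Thus $(v,W_1)\in\mathcal I(\kappa,\delta)$, and with probability at least $2/3$ the run on $(v,W_1)$ achieves welfare at least $2(\Lambda(\kappa)+\varepsilon)$.

Use the same random bits for both runs. The run on $W_0$ is independent of $T_0$, and it queries or outputs only polynomially many coalitions. With probability $1-o(1)$ none of them is $T_0$. In that case the two runs coincide, and their output has the same welfare under $W_0$ and $W_1$. So we accept with probability at least $2/3-o(1)$. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$, a contradiction.
\end{proof}

\begin{corollary}[Threshold for constant-factor welfare]
Under the complexity hypotheses of Theorem~\ref{thm:hard}, for every $\delta\in[0,1)$, welfare on $\mathcal I(\kappa,\delta)$ admits a randomized polynomial-time constant-factor approximation if and only if $\kappa<\kc$.
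\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:threshold} and~\ref{thm:hard} with Corollary~\ref{cor:ratio}.
\end{proof}

\begin{remark}[Two kinds of tightness]
Hasan \cite{Hasan} gives a four-participant instance, with some negative coalition surpluses, on which \eqref{eq:old} holds with equality. That example limits what follows from an agreement ratio alone. Theorem~\ref{thm:hard} limits every efficient algorithm, and it does not need negative surplus.
\end{remark}

\section{Scope of the Claims}

The function $\Lambda$ is characterized variationally, and we do not give a closed form. The explicit pair $(0.52,1/8)$ improves on the line $0.7818-0.2182\kappa$ for all $\kappa\geq2.81$, but we do not claim a strict numerical gain at every smaller $\kappa$. Near $\kc$ the attainable fraction is necessarily small, since $\Lambda$ is continuous and vanishes there. The running time is polynomial for each fixed $\varepsilon$, and we do not bound how the size of the rounding functions depends on $\varepsilon$.

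Exact stability in polynomial time holds under the rounded allocation $\widehat v$. If the design imposes lower bounds on pair values, they need a margin of $\varepsilon v_{\max}/n^2$. Under the original $v$, a deviation from $\widehat\Pi$ gains at most $\varepsilon v_{\max}/n$. Exact stability under $v$ is reached with the same welfare bound but without a polynomial bound on the number of moves, as one should expect from PLS-completeness \cite{GS}. As in \cite{Hasan}, the pair values are assumed known to the coordinator.

\section{Conclusion}

Retained slack and negative pair values limit efficient coalition formation in different ways. Relative slack $\delta$ scales the attainable welfare by $1-\delta$. Conflict scales it by $\Lambda(\kappa)$, which reaches zero at a point between $6.5$ and $6.6$. Semidefinite rounding followed by better responses approaches the product of these factors, and under the Unique Games Conjecture the product cannot be improved. It remains to evaluate $\Lambda$ more precisely and to determine how the approximation ratio depends on $n$ at and above the threshold.

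\end{document}
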